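\documentclass[aps,floats]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Multifractality of the localized eigenvectors of random L\'evy matrices with $0<\mu<1$ : \\ exact exponents beyond the mobility edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N\times N$ real symmetric matrices whose independent entries have a symmetric density with tail $\frac{\mu}{2N}|h|^{-1-\mu}$, where $0<\mu<1$, and energies $E$ in a compact interval beyond the outermost mobility edge $E_c$. We prove that, for all but $o(N)$ of the corresponding eigenvectors, the $k$-th largest weight equals $k^{-1/q_c(E)}N^{o(1)}$, from $k=1$ up to $k$ of order $N$. The threshold $q_c(E)$ is the root of an explicit equation. The Inverse Participation Ratios $Y_q$ of these eigenvectors stay finite for $q>q_c(E)$ and grow as $N^{1-q/q_c(E)+o(1)}$ for $q<q_c(E)$. The threshold is strictly larger than the value $\mu/2$ predicted by strong disorder perturbation theory, which is recovered only as $E\to\infty$. When $E$ decreases to $E_c$, after the limit $N\to\infty$, it tends to $1/2$. The strong multifractality spectrum $D(q)=\frac{1-2q}{1-q}$, $q<1/2$, thus emerges at the mobility edge for every $0<\mu<1$.
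\end{abstract}

\maketitle

\section{Introduction}

The spreading of a normalized eigenvector $\psi$ over $N$ sites is described by its Inverse Participation Ratios (I.P.R.) and by the associated dimensions $D(q)$ \cite{evers},
\begin{equation}
Y_q=\sum_i|\psi(i)|^{2q}=N^{(1-q)D(q)+o(1)},\qquad q>0 .
\end{equation}
An ergodic state has $D(q)=1$, and an exponentially localized state on a finite-dimensional lattice has $D(q)=0$. In infinite dimension, the tails of a localized state cover so many sites that $Y_q$ may diverge for small $q$. One then expects
\begin{equation}
D(q)=\frac{1-q/q_c}{1-q}\quad\text{for } 0<q<q_c,\qquad D(q)=0\quad\text{for } q>q_c ,
\label{Dq}
\end{equation}
with a threshold that reaches the ``strong multifractality'' value $q_c=1/2$ at the Anderson transition. For Anderson models on random graphs, this picture rests on numerics and heuristic arguments \cite{deluca,garcia1,garcia2}. Rigorous fractal exponents are known in the extended phase of the Rosenzweig--Porter model \cite{kravtsov,soosten,fss}, where they come from a Lorentzian profile.

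L\'evy matrices \cite{cizeau} with tail index $0<\mu<1$ are a natural place to test Eq.~(\ref{Dq}). Monthus \cite{monthus} derived it for them from a first-order strong disorder expansion. She found $q_c=\mu/2$ at every finite energy, and strong multifractality at $\mu=1$. This expansion does not detect the mobility edge at finite energy predicted in \cite{cizeau,tbt}. On the rigorous side, Bordenave and Guionnet \cite{bg1} proved an averaged form of localization at large energy for $\mu<2/3$, and delocalization at small energy was proved for almost all $\mu$ in \cite{bg2,aly}. Aggarwal, Bordenave and Lopatto \cite{abl} showed that the imaginary part of the limiting resolvent vanishes beyond the largest solution $E_c$ of the mobility edge equation of \cite{tbt}. These localization results concern spectral windows that contain many levels, and they do not give the decay of a single eigenvector.

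Here we prove Eq.~(\ref{Dq}) for all but $o(N)$ of the eigenvectors in any compact interval beyond $E_c$, for $0<\mu<1$ and entries with a symmetric density. The threshold depends on the energy. It solves $\Lambda(E,2q_c)=1$, where $\Lambda$ is the transfer operator eigenvalue computed in \cite{tbt}; there its second argument describes the tail of the imaginary part of the self-energy. The threshold tends to $\mu/2$ as $E\to\infty$ and to $1/2$ as $E\downarrow E_c$. To our knowledge, this is the first proof of Eq.~(\ref{Dq}) up to a mobility edge.

The upper bound uses fractional moments, following \cite{am,aw,bg1,abl}. Explicit test functions reduce it to a one-step inequality, which we apply to the finite matrix just above the level spacing. An algebraic identity then extracts individual eigenvectors. The lower bound has to hold down to the typical component, far below the scales seen by the limiting tree. We show that its failure would produce a finite solution of a supercritical smoothing inequality, which is impossible, as in the theory of Durrett and Liggett \cite{dl}.

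Section \ref{sec_model} defines the model and states the results. Section \ref{sec_transfer} studies the transfer operator. Sections \ref{sec_complex} and \ref{sec_real} estimate the resolvent at complex and at real energies. Section \ref{sec_ipr} deduces the statements on eigenvectors, Section \ref{sec_limits} treats large energies and the mobility edge, and Section \ref{sec_conclusion} concludes.

\section{Model and main results}
\label{sec_model}

\subsection{Model and notations}

Fix $0<\mu<1$. Let $\varrho$ be a bounded even probability density with $\varrho(x)\sim\frac\mu2|x|^{-1-\mu}$ at infinity. The matrix $H$ is real symmetric of size $N$, and the variables $N^{1/\mu}H_{ij}$, $i\le j$, are independent with density $\varrho$. This covers the pure power law of \cite{monthus} and the symmetric stable law. We write $G=(H-z)^{-1}$ and $\eta=\im z$. Since $H$ and $-H$ have the same law, we only discuss positive energies.

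\subsection{The cavity equation and the mobility edge}

Let $\Pi(dh)=\frac\mu2|h|^{-1-\mu}dh$. Let $\nu$ be a law on the closed upper half-plane with $\int|g|^{\mu/2}d\nu<\infty$. Set $\Sigma_\nu=\sum_ih_i^2g_i$, where $(h_i,g_i)$ is a Poisson process of intensity $\Pi\otimes\nu$. For $\xi>0$,
\begin{equation}
\E e^{i\xi\Sigma_\nu}=e^{-\Gamma(1-\mu/2)\xi^{\mu/2}y_\nu},\qquad y_\nu=\int(-ig)^{\mu/2}d\nu .
\end{equation}
The variable $\re\Sigma_\nu$ is stable. Its law is determined by $a_\pm=\int(\re g)_\pm^{\mu/2}d\nu$, and its density is at most $C(a_++a_-)^{-2/\mu}$.

We call $\nu$ a \emph{solution at $z$} if it is the law of $-1/(z+\Sigma_\nu)$. If moreover $a_++a_->0$, Euler's integral gives, for $0<p<1$,
\begin{equation}
\int(-ig)^pd\nu=\frac1{\Gamma(p)}\int_0^\infty\xi^{p-1}e^{i\xi z-\Gamma(1-\mu/2)\xi^{\mu/2}y_\nu}d\xi .
\label{euler}
\end{equation}

We use three known facts.

(F1) For fixed $z$ with $\im z>0$, a diagonal entry of $G$ converges in law to a solution $\nu_z$ at $z$. The limiting spectral distribution is absolutely continuous \cite{bcc}.

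(F2) The function $y(z)=y_{\nu_z}$ extends continuously to real $z\ne0$, with $\re y>0$ \cite{bag,bdg,abl}.

For $E>0$ and $\mu<s<2-\mu$, define
\begin{equation}
\ell(E)=\frac1\pi\int_0^\infty\xi^{\mu-1}e^{i\xi E-\Gamma(1-\mu/2)\xi^{\mu/2}y(E)}d\xi,\qquad
K_s=\frac\mu2\,\Gamma\Big(\frac{s-\mu}2\Big)\Gamma\Big(1-\frac{s+\mu}2\Big),
\end{equation}
and let $\Lambda(E,s)$ be the larger root of
\begin{equation}
\Lambda^2-2K_s\sin\frac{\pi\mu}2\,\re\ell(E)\,\Lambda+K_s^2\Big(\sin^2\frac{\pi\mu}2-\sin^2\frac{\pi s}2\Big)|\ell(E)|^2=0 .
\label{quadratic}
\end{equation}

(F3) The equation $\Lambda(E,1)=1$ has a largest solution $E_c>0$. For $E>E_c$ one has $\Lambda(E,1)<1$, and $\im g\to0$ in probability under $\nu_{E+i\eta}$ as $\eta\downarrow0$ \cite{abl}.

\subsection{Main results}

Let $\psi_{(1)}^2\ge\psi_{(2)}^2\ge\dots$ be the ordered weights of a normalized eigenvector.

\begin{theorem}\label{thm_main}
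Let $0<\mu<1$. For $E>E_c$, the equation $\Lambda(E,2q)=1$ has a unique root $q_c(E)$ in $(\mu/2,1/2)$, and it is continuous in $E$. Let $J\subset(E_c,\infty)$ be a compact interval and let $\epsilon>0$. The property
\begin{equation}
N^{-\epsilon}\,k^{-1/q_c(E)}\le\psi_{(k)}^2\le N^{\epsilon}\,k^{-1/q_c(E)}\qquad\text{for all }1\le k\le(1-\epsilon)N
\label{zipf}
\end{equation}
fails for an expected number $o(N)$ of the eigenpairs $(E,\psi)$ of $H$ with $E\in J$.

The same is true of the property $B_N^{-1}\le Y_q\le B_N$, for any fixed $q>\max_Jq_c$ and any sequence $B_N\to\infty$.
\end{theorem}

The interval $J$ contains of order $N$ eigenvalues (Lemma \ref{lem_real}). Summing Eq.~(\ref{zipf}) over $k$ gives $Y_q=N^{(1-q/q_c(E))_++o(1)}$ for every $q>0$, which is Eq.~(\ref{Dq}). Likewise, for $0<\gamma<1/q_c(E)$, the number of sites with $\psi(i)^2\ge N^{-\gamma}$ is $N^{\gamma q_c(E)+o(1)}$, and the typical weight is $N^{-1/q_c(E)+o(1)}$.

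\begin{theorem}\label{thm_limits}
Let $0<\mu<1$. There is a constant $C_\mu>0$ such that
\begin{equation}
q_c(E)-\frac\mu2\sim\frac\mu2E^{-\mu}\quad(E\to\infty),\qquad
\frac12-q_c(E)\sim C_\mu\sqrt{1-\Lambda(E,1)}\to0\quad(E\downarrow E_c).
\end{equation}
For every $\epsilon>0$ there is $\delta>0$ such that Eq.~(\ref{zipf}), with $q_c(E)$ replaced by $1/2$, fails for an expected number $o(N)$ of the eigenpairs with $E\in[E_c,E_c+\delta]$.
\end{theorem}

\subsection{Conventions for the proofs}

We set $s_E=2q_c(E)$. In Sections \ref{sec_complex} and \ref{sec_real}, $H$ also stands for a principal minor of size $n\ge N-2\ln^2N$, with unchanged normalization. The sites are labelled $0,1,2,\dots$, and they are exchangeable. The abbreviation w.h.p.\ means with probability tending to one, and $O_P$, $o_P$ have their usual meaning. The quantity $\|v\|_s^s=\sum_i|v_i|^s$ is subadditive for $s\le1$.

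Let $h$ be the off-diagonal part of row $0$. For $p>\mu$ and $r>0$,
\begin{equation}
\E\big[|h_k|^p;|h_k|\le r\big]\le \frac{C_p\,r^{p-\mu}}N,\qquad \PP(|h_k|\ge r)\le\frac{Cr^{-\mu}}N .
\label{moments}
\end{equation}
In statements about convergence in probability we may therefore assume that $\max_k|h_k|\le K$ for a large constant $K$.

Let $A$ be the resolvent of the matrix $H^{(0)}$ obtained by deleting site $0$. It is independent of row $0$. With $\Delta=z-H_{00}+h^TAh$ and $k,l\neq0$, the Schur formulas read
\begin{equation}
G_{00}=-\frac1\Delta,\qquad G_{0l}=-G_{00}(Ah)_l,\qquad G_{kl}=A_{kl}+\frac{G_{k0}G_{0l}}{G_{00}} .
\label{schur}
\end{equation}
We also use the Ward identity $\sum_l|G_{kl}|^2=\im G_{kk}/\eta$.

A \emph{state} is a pair $(\nu,m)$ with $\int|g|^{1/2}d\nu\le m<\infty$. The distance between two states is the bounded Lipschitz distance between the laws, plus $|m-m'|$. Closed balls are compact, and $a_\pm$ and $y_\nu$ are continuous functions of the state because $\mu<1$. The state of a law $\nu$ is $(\nu,\int|g|^{1/2}d\nu)$. We write $\cS(G)$ for the state of the empirical law of the $G_{kk}$. Eq.~(\ref{schur}) and the Ward identity give $\sum_{k\ne0}|G_{kk}-A_{kk}|\le1/\eta$. Hence, for $N\eta\ge1$,
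\begin{equation}
\dist(\cS(G),\cS(A))\le C(N\eta)^{-1/2}.
\label{removal}
\end{equation}

\section{Properties of the transfer operator}
\label{sec_transfer}

In Sections \ref{sec_transfer}--\ref{sec_real}, the energy $E>E_c$ is fixed.

\subsection{The real solution}

\begin{lemma}\label{lem_real}
As $\eta\downarrow0$, the state of $\nu_{E+i\eta}$ converges to the state $\cS_E$ of a real-valued solution $\nu_E$ at $E$, with $a_\pm>0$. The limiting density of states is positive at $E$.
\end{lemma}

\begin{proof}
Since $|\arg(-ig)^{\mu/2}|\le\pi\mu/4$, (F2) shows that $\int|g|^{\mu/2}d\nu_{E+i\eta}$ is bounded. So $\Sigma$ is tight, and $\nu_{E+i\eta}$ does not concentrate at $0$. By (F3), $a_++a_-$ is then bounded below. The density of $\re\Sigma$ is thus bounded, and so are the moments of $\nu_{E+i\eta}$ of each order less than one.

Every limit point is therefore a real solution with $y_\nu=y(E)$. A real solution is determined by $y_\nu=a_+e^{-i\pi\mu/4}+a_-e^{i\pi\mu/4}$, so the limit exists.

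If $a_-=0$, then $\Sigma\ge0$ and $g<0$, a contradiction. Hence $\Sigma$ is unbounded below, which gives $a_+>0$. Finally, for $\im z>0$, Eq.~(\ref{euler}) also holds with $p=1$. Letting $\eta\downarrow0$ shows that the density of states at $E$ is the density of $\Sigma_{\nu_E}$ at $-E$. This is positive since $a_\pm>0$.
\end{proof}

\subsection{Reduction to a $2\times2$ matrix}

For $\mu<s<1$, set $\theta=(s-\mu)/2$ and $\beta=(s+\mu)/2$. Given a positive row vector $\gamma=(\gamma_+,\gamma_-)$, define
\begin{equation}
F_\gamma(w)=\sum_{\sigma=\pm}\gamma_\sigma\int_0^\infty\frac{\xi^{\theta-1}d\xi}{|w+\sigma\xi|^{s}},\qquad
f_\gamma(g)=|g|^{-s}F_\gamma(-1/g)=\sum_{\sigma=\pm}\gamma_\sigma\int_0^\infty\frac{\xi^{\theta-1}d\xi}{|1-\sigma\xi g|^{s}} .
\end{equation}
Since $0<\theta<s<1$, these functions are continuous and positive on $\mathbb C\setminus\{0\}$. They are homogeneous, so that $F_\gamma(w)\asymp|w|^{-\beta}$ and $f_\gamma(g)\asymp|g|^{-\theta}$. Moreover $F_\gamma(w)$ decreases when $\im w\ge0$ increases.

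\begin{lemma}\label{lem_transfer}
Let $X$ be a real random variable with bounded density, and let
\begin{equation}
M_{\sigma\sigma'}=\frac\mu2\,\E\int_0^\infty\xi^{\theta-1}|X+\sigma\xi|^{-\beta}\,\mathbf 1\{\sigma'(X+\sigma\xi)<0\}\,d\xi .
\label{defM}
\end{equation}
Then $\int\Pi(dh)\,|h|^s\,\E F_\gamma(X+h^2g)=f_{\gamma M}(g)$ for every complex $g\neq0$.
\end{lemma}

\begin{proof}
In the variable $\zeta=h^2$, the measure $|h|^s\Pi(dh)$ becomes $\frac\mu2\zeta^{\theta-1}d\zeta$. If $v=X+\sigma\xi$ has sign $-\sigma'$, rescaling $\zeta$ by $|v|$ gives
\[
\int_0^\infty\zeta^{\theta-1}|v+\zeta g|^{-s}d\zeta=|v|^{-\beta}\int_0^\infty\zeta^{\theta-1}|1-\sigma'\zeta g|^{-s}d\zeta .
\]
Integrate over $\xi$ and $X$.
\end{proof}

Put $b_\pm=\E(-1/X)_\pm^\mu$. The integrals in Eq.~(\ref{defM}) are Beta functions, finite for $\mu<s<2-\mu$:
\[
M_{\sigma\sigma}=\tfrac\mu2\,b_\sigma \mathrm B(\theta,1-\beta),\qquad
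M_{\sigma,-\sigma}=\tfrac\mu2\big[b_{-\sigma}\mathrm B(\theta,\mu)+b_\sigma \mathrm B(1-\beta,\mu)\big].
\]
By the reflection formula,
\begin{equation}
M=\frac{K_s\Gamma(\mu)}\pi\begin{pmatrix}b_+\sin\pi\mu&b_-\sin\pi\beta+b_+\sin\pi\theta\\ b_+\sin\pi\beta+b_-\sin\pi\theta&b_-\sin\pi\mu\end{pmatrix}.
\label{Mexplicit}
\end{equation}

From now on $X=E+\Sigma_{\nu_E}$. Eq.~(\ref{euler}) with $p=\mu$ gives $\pi\ell(E)/\Gamma(\mu)=b_+e^{-i\pi\mu/2}+b_-e^{i\pi\mu/2}$. The trace and determinant of $M$ then show that its characteristic equation is Eq.~(\ref{quadratic}). So $\Lambda(E,s)$ is the Perron eigenvalue of $M$. Let $F_s,f_s$ be the functions built from its left Perron vector. For $\mu<s<1$ we obtain
\begin{equation}
\int\Pi(dh)\,|h|^s\,\E F_s(X+h^2g)=\Lambda(E,s)f_s(g).
\label{eigen}
\end{equation}

\subsection{Existence of the threshold}
\label{sec_threshold}

As a function of $s$, each entry (\ref{defM}) is the Laplace transform of a measure that is not a point mass. Hence $\partial_s^2\ln M_{\sigma\sigma'}>0$. By Kingman's theorem \cite{kingman}, the Perron eigenvalue of a matrix with log-convex entries is log-convex. Applied locally to $e^{-cs^2}M$ with small $c>0$, it gives $\partial_s^2\ln\Lambda>0$.

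Eq.~(\ref{quadratic}) is invariant under $s\mapsto2-s$, a symmetry that goes back to \cite{act}. So $\Lambda(E,\cdot)$ is strictly decreasing on $(\mu,1]$. It diverges as $s\downarrow\mu$, and $\Lambda(E,1)<1$. There is therefore a unique $s_E\in(\mu,1)$ with $\Lambda(E,s_E)=1$. It is continuous in $E$ by (F2).

\subsection{Stability of the real solution}

\begin{lemma}\label{lem_isolated}
There is $\rho>0$ such that all states within distance $\rho$ of $\cS_E$ have $a_++a_->0$, and $\nu_E$ is the only solution at $E$ whose state lies in this ball.
\end{lemma}

\begin{proof}
Fix $s\in(s_E,1)$, and let $\gamma$ be the left Perron vector of $M$. Let $\nu$ be a solution in the ball, and let $M'$ be the matrix (\ref{Mexplicit}) of $E+\re\Sigma_\nu$. For small $\rho$, continuity gives $\gamma M'\le\Lambda'\gamma$ with $\Lambda'<1$.

The quantity $I=\int f_s(g)(\im g)^{s/2}d\nu$ is at most $C\int|g|^{\mu/2}d\nu<\infty$. For $g=-1/(E+\Sigma_\nu)$ we have $(\im g)^{s/2}\le|g|^s\sum_i|h_i|^s(\im g_i)^{s/2}$. The Mecke formula for Poisson processes gives
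\[
I\le\int\nu(dg)(\im g)^{s/2}\int\Pi(dh)|h|^s\,\E F_s(E+\Sigma_\nu+h^2g)\le\Lambda'I .
\]
In the last step we dropped $\im\Sigma_\nu$ and used Lemma \ref{lem_transfer}. So $I=0$ and $\nu$ is real.

By Eq.~(\ref{euler}) with $p=\mu/2$, the number $y_\nu$ is a fixed point of a function that is holomorphic on $\re y>0$ and tends to $0$ as $y\to+\infty$. Such fixed points are isolated. Hence $y_\nu=y(E)$ when $\rho$ is small.
\end{proof}

\subsection{Absence of finite solutions below the threshold}

\begin{lemma}\label{lem_smoothing}
Let $\mu<s<s_E$. Let $\varpi$ be the law of a pair $(g,Z)\in\mathbb R\times[0,\infty]$ with $g\sim\nu_E$. Let $(h_i,g_i,Z_i)$ be a Poisson process of intensity $\Pi\otimes\varpi$, and set
\[
X=E+\sum_ih_i^2g_i,\qquad S=\sum_i|h_i|^sZ_i .
\]
Assume that
\begin{equation}
\E\,\Psi(g,Z)\ge\E\,\Psi(-1/X,|X|^{-s}S)
\label{domination}
\end{equation}
for all bounded continuous $\Psi\ge0$ that are nondecreasing in the second variable. Then $Z=0$ a.s.\ or $Z=\infty$ a.s. A fixed countable family of functions $\Psi$ suffices.
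\end{lemma}

\begin{proof}
The Poisson sum $S$ is either a.s.\ infinite or a.s.\ finite. In the first case, the choice $\Psi=x/(1+x)$ gives $Z=\infty$. In the second case $Z<\infty$ a.s., and we show that $Z=0$.

We use a subsolution of the type familiar from the KPP equation:
\[
\Psi_0(g,x)=f_s(g)x-f_{s_E}(g)x^{s_E/s},\qquad\Psi(g,x)=\sup_{0\le x'\le x}\Psi_0(g,x').
\]
It satisfies $\Psi(cg,c^{s/2}x)=c^{\mu/2}\Psi(g,x)$ for $c>0$, and $\Psi\le C|g|^{\mu/2}$. It is positive for $g\ne0$ and $x>0$, and $\Psi(g,x)/x\to f_s(g)$ as $x\to0$. Put $R_h=-1/(X+h^2g)$ and
\[
T\Psi(g,x)=\int\Pi(dh)\,\E\,\Psi(R_h,|hR_h|^sx).
\]
Write $\Lambda=\Lambda(E,s)>1$. By Eq.~(\ref{eigen}), $T\Psi_0=\Lambda f_sx-f_{s_E}x^{s_E/s}\ge\Lambda\Psi_0$. Taking the supremum over $x'$ gives $T\Psi\ge\Lambda\Psi$.

Apply Eq.~(\ref{domination}) to the truncations of $\Psi(g,\varepsilon x)$, with $1/\varepsilon$ an integer. Insert $1=\sum_i|h_i|^sZ_i/S$ on the right and use the Mecke formula. This yields $\E\Psi(g,\varepsilon Z)\ge\E T_\varepsilon(g,\varepsilon Z)$, where
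\[
T_\varepsilon(g,x)=\int\Pi(dh)\,\E\Big[\frac{|h|^sx}{|h|^sx+\varepsilon S}\,\Psi\big(R_h,|R_h|^s(|h|^sx+\varepsilon S)\big)\Big].
\]
The function $T_\varepsilon$ scales like $\Psi$, so it suffices to compare them at $g=\pm1$.

Let $\varepsilon\to0$ and $0<x_\varepsilon\to x\in[0,\infty]$. Fatou's lemma gives
\[
\liminf\frac{T_\varepsilon(\pm1,x_\varepsilon)}{\Psi(\pm1,x_\varepsilon)}\ge\Lambda .
\]
For $x>0$ this uses $T\Psi\ge\Lambda\Psi$. For $x=0$, divide numerator and denominator by $x_\varepsilon$ and use Eq.~(\ref{eigen}). By compactness, $T_\varepsilon\ge\frac{1+\Lambda}2\Psi$ for small $\varepsilon$. Since $\E\Psi(g,\varepsilon Z)$ is finite, it must vanish.
\end{proof}

\section{The resolvent just above the level spacing}
\label{sec_complex}

In this section $z=z_N\to E$, with $\eta\ge N^{-1+\delta}$ for some fixed $\delta>0$.

\subsection{Adding one site}

\begin{lemma}\label{lem_add}
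Let $A=A_N$ be resolvents at $z_N$ of deterministic real symmetric matrices of size $N(1+o(1))$. Assume that $\cS(A)\to(\nu,m)$ with $a_++a_->0$. Then the following hold for large $N$, uniformly in $k$.

(a) $\Delta$ converges in law to $E+\Sigma_\nu$.

(b) For any fixed value of $h_k$, the variable $\re\Delta$ has a density bounded by a constant.

(c) If $(\nu,m)=\cS_E$, $\mu<s<1$ and $\beta\le p<1$, then
\[
N\,\E|h_k|^sF_s(\Delta)\le(\Lambda(E,s)+o(1))f_s(A_{kk}),\qquad N\,\E|h_k|^s|\Delta|^{-p}\le Cf_s(A_{kk}).
\]
\end{lemma}

\begin{proof}
(a) Average first over the signs of the $h_k$. Eq.~(\ref{moments}) and the Ward identity give
\[
\E\Big[\Big|\sum_{k\ne l}h_kh_lA_{kl}\Big|;\max|h_k|\le K\Big]\le\frac{C_K}N\sum_k\Big(\frac{|A_{kk}|}{N\eta}\Big)^{1/2}\to0 .
\]
Also $\E|\sum_{|h_k|<r}h_k^2A_{kk}|^{1/2}\le Cr^{1-\mu}$. Finally, the pairs $(h_k,A_{kk})$ with $|h_k|\ge r$ converge to the corresponding part of the Poisson process.

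(b) There are $c>0$, a sign, and two disjoint sets $I,I'$ of at least $2cN$ sites, not containing $k$, on which $\pm\re A_{ll}\ge c$ and $|A_{ll}|\le1/c$. For $l\in I$, let $I_l=\{l'\in I':|A_{ll'}|\le c/2\}$. The Ward identity gives $|I'\setminus I_l|\le C/\eta$, so $|I_l|\ge cN$.

Decompose according to the site $l$ at which $|h_l|$ is largest in $I$, and the site $l'$ at which $|h_{l'}|$ is largest in $I_l$. Fix all the other entries, and let $r,r'$ be their largest moduli in $I$ and $I_l$. On the region $|h_l|\ge r$, $|h_{l'}|\ge r'$, the pair $(h_l,h_{l'})$ has density at most $CN^{-2}(rr')^{-1-\mu}$.

As a function of this pair, $\re\Delta$ is a quadratic polynomial whose quadratic part is definite, with eigenvalues of modulus at least $c/2$. The preimage of an interval of length $\lambda$ thus has area at most $C\lambda$. The variables $r,r'$ are independent maxima of order $N$ entries, so $\PP(r<x)\le Cx^2$, and likewise for $r'$. Hence $\E(rr')^{-1-\mu}\le C$. Summing over $l,l'$ proves (b).

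(c) Take any sequence of sites $k$. Put $g=A_{kk}$ and $e=g/|g|$; along a subsequence, $e\to e_*$. Write $h_k=\zeta|g|^{-1/2}$. Since $|g|\le1/\eta$, the law of $h_k$, multiplied by $N|h_k|^s$, becomes $|g|^{-\theta}c_N(\zeta)|\zeta|^{2\theta-1}d\zeta$, where $c_N$ is bounded and tends pointwise to $\mu/2$. Completing the square gives
\[
\Delta=e(\zeta+b)^2+w,\qquad b=\frac{|g|^{1/2}}g\sum_{l\ne k}A_{kl}h_l .
\]
Here $w$ is the variable $\Delta$ of the matrix with site $k$ deleted. By Eq.~(\ref{removal}), parts (a) and (b) apply to $w$. By the Ward identity, $\E[|b|^2;\max_{l\ne k}|h_l|\le K]\le C_K/(N\eta)$.

So for fixed $\zeta$, the variable $\Delta$ converges in law to $X+e_*\zeta^2$. By (b), $\E|\Delta|^{-p}$ is bounded uniformly in $\zeta$ for each $p<1$. Hence $\E F_s(\Delta)\to\E F_s(X+e_*\zeta^2)$ boundedly.

It remains to control large $\zeta$. Choose $\kappa$ with $\max(p,2\theta)<\kappa<\min(2p,1)$. The two complex roots of $\zeta\mapsto\Delta$ are at distance $2|w|^{1/2}$, and $1/2<p/\kappa<1$. Hence $\int|\Delta|^{-p/\kappa}d\zeta\le C|w|^{1/2-p/\kappa}$, and H\"older's inequality gives
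\[
\int_{|\zeta|>T}|\zeta|^{2\theta-1}|\Delta|^{-p}d\zeta\le CT^{2\theta-\kappa}|w|^{\kappa/2-p}.
\]
By (b) for $w$, the expectation is $O(T^{2\theta-\kappa})$. This proves the second bound. The case $p=\beta$, together with Eq.~(\ref{eigen}) at $e_*$, proves the first.
\end{proof}

\subsection{Statistics of the diagonal elements}

\begin{proposition}\label{prop_local}
For all $\varepsilon,B>0$ and large $N$, $\PP(\dist(\cS(G),\cS_E)\ge\varepsilon)\le N^{-B}$.
\end{proposition}

\begin{proof}
Let $\varepsilon<\rho$. We first show that, for every sequence $z_N$ as above and every $B$,
\begin{equation}
\PP\big(\varepsilon\le\dist(\cS(G),\cS_E)\le\rho\big)\le N^{-B}\quad\text{for large }N.
\label{gap}
\end{equation}
Suppose not. By compactness, there are a state $\cS_*=(\nu_*,m_*)$ in this annulus and $\varepsilon_N\to0$ such that $\PP(\dist(\cS(G),\cS_*)\le\varepsilon_N)\ge N^{-B-1}$ along a subsequence. Let $\QQ$ be the probability measure proportional to
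\[
\exp\big(-\ln^2N\,\dist(\cS(G),\cS_*)\big)\,\PP .
\]
Under $\QQ$ the sites are exchangeable and $\cS(G)\to\cS_*$ in probability. By Eq.~(\ref{removal}), replacing $G$ by $A$ changes the weight by a uniform factor $1+o(1)$. Up to this factor, row $0$ is still independent of $A$ and has its original law.

Exchangeability shows that the law of $G_{00}$ under $\QQ$ tends to $\nu_*$. By Lemma \ref{lem_add}(a), $\nu_*$ is therefore a solution at $E$. Apply the same argument to $|G_{00}|^{1/2}$, on an event of $\QQ$-probability $1-o(1)$ where $\dist(\cS(G),\cS_*)=o(1)$. Lemma \ref{lem_add}(b) provides uniform integrability, and we get $m_*=\int|g|^{1/2}d\nu_*$. This contradicts Lemma \ref{lem_isolated} and proves Eq.~(\ref{gap}).

At a fixed point $E+i\eta_0$, changing one row changes the average of a bounded Lipschitz function of the $G_{kk}$ by $O(1/N)$. By Azuma's inequality and (F1), $\cS(G)$ is close to the state of $\nu_{E+i\eta_0}$, except with exponentially small probability. By Lemma \ref{lem_real}, the proposition thus holds at $E+i\eta_0(N)$ if $\eta_0(N)\to0$ slowly enough.

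Join this point to $z_N$ by a segment, and cut it into steps of length at most $N^{-5}$. Along one step $\cS(G)$ moves by $o(1)$. Since Eq.~(\ref{gap}) holds for arbitrary sequences, it holds uniformly on the segment. A union bound shows that $\cS(G)$ cannot cross the annulus.
\end{proof}

\subsection{Fractional moments}

\begin{proposition}\label{prop_moment}
Let $s_E<s\le p<1$ and $n\ge N-3$. Then $\E\,|G_{00}|^{p-s}\|Ge_0\|_s^s\le C$.
\end{proposition}

\begin{proof}
By Eq.~(\ref{schur}),
\begin{equation}
\|Ge_0\|_s^s\le|\Delta|^{-s}\Big(1+\sum_k|h_k|^s\|Ae_k\|_s^s\Big).
\label{subadd}
\end{equation}
Let $\Phi_n=\E f_s(G_{00})\|Ge_0\|_s^s$ for the minor of size $n$. Since $|G_{0l}|^2\le|G_{00}|/\eta$, the variable in this expectation is at most $CN\eta^{-\beta}\le CN^2$.

By Proposition \ref{prop_local}, $\dist(\cS(A),\cS_E)=o(1)$ outside an event of probability $N^{-3}$. Multiply Eq.~(\ref{subadd}) by $f_s(G_{00})$, note that $f_s(G_{00})|\Delta|^{-s}=F_s(\Delta)$, and apply Lemma \ref{lem_add}(b,c) conditionally on $A$. This gives
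\[
\Phi_n\le C+\Lambda'\Phi_{n-1}
\]
with $\Lambda'<1$, uniformly in the allowed sizes $n$. After $\ln^2N$ iterations we get $\Phi_n\le C$ for $n\ge N-4$. Now multiply Eq.~(\ref{subadd}) by $|G_{00}|^{p-s}$ instead, and use the second bound of Lemma \ref{lem_add}(c).
\end{proof}

\section{The resolvent at real energies}
\label{sec_real}

A real sequence $E_N\to E$ is \emph{nonresonant} if, for each $n\in\{N-3,N-2,N-1\}$, its distance to the spectrum of the minor of size $n$ is w.h.p.\ at least $1/(N\ln N)$. In this section $E_N$ is nonresonant, $n$ is one of these three sizes, and $G=(H-E_N)^{-1}$.

\subsection{Upper bound}

\begin{proposition}\label{prop_real}
For $s_E<s<1$, one has $n^{-1}\sum_{k,l}|G_{kl}|^s=O_P(1)$. The empirical law of the $G_{kk}$ converges in probability to $\nu_E$.
\end{proposition}

\begin{proof}
Fix $\delta>0$ with $s+32\delta<1$, and then a large integer $d$. Let $\eta=N^{-1+\delta}$.

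\emph{Step 1: eigenvectors in the window $[E_N-\eta,E_N+\eta]$.} For $1\le j\le d$, put $T_j=\eta(H-E_N-ij\eta)^{-1}$, and let $c_l=\|T_1e_l\|_2\le1$. The spectral theorem gives
\[
\|T_j\|\le1,\qquad\|T_je_l\|_2\le c_l,\qquad|(T_j)_{ll}|\ge c_l^2/j .
\]
Note that $N\eta^{1-\delta}\le N^{2\delta}$. Apply Proposition \ref{prop_moment} with the pairs of exponents $(1-\delta,1-\delta)$ and $(s,1-\delta)$. It gives
\[
\E\sum_lc_l\le\E\sum_l\|T_1e_l\|_{1-\delta}^{1-\delta}\le CN^{2\delta},\qquad
\E\sum_l|(T_j)_{ll}|^{1-\delta-s}\|T_je_l\|_s^s\le CN^{2\delta}.
\]
Let $\mathcal C=\{l:c_l>N^{-5\delta}\}$, let $P$ be the coordinate projection onto $\mathcal C$, and let $\bar P=1-P$. By Markov's inequality, w.h.p.\ the window contains at most $2\sum c_l^2\le2N^{3\delta}$ eigenvalues, and
\[
|\mathcal C|\le N^{8\delta},\qquad\|\bar PT_j\|^2\le\sum_{l\notin\mathcal C}c_l^2\le N^{-2\delta},\qquad\sum_{l\in\mathcal C}\|T_je_l\|_s^s\le N^{13\delta}.
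\]

Now apply the telescoping identity
\[
T_1\cdots T_d=(\bar PT_1)\cdots(\bar PT_d)+\sum_{j=0}^{d-1}T_1\cdots T_j\,P\,T_{j+1}(\bar PT_{j+2})\cdots(\bar PT_d)
\]
to a normalized eigenvector $\psi$ of the window. The left side gives $c\psi$, with $|c|$ bounded below. The first term on the right has $\ell^2$ norm at most $N^{-d\delta}$, so it is negligible in $\ell^s$ for large $d$.

In the sum, $T_1\cdots T_j$ is the identity or, by the resolvent identity, a combination of $T_1,\dots,T_j$ with bounded coefficients. It acts on a vector supported in $\mathcal C$ with entries bounded by one. Therefore, w.h.p., $\|\psi\|_s^s\le N^{14\delta}$ for all the eigenvectors of the window.

\emph{Step 2: the resolvent.} Let $z_j=E_N+ijN^{-1+\delta/2}$ and $\chi(x)=\prod_{j\le d}\frac{E_N-z_j}{x-z_j}$. Partial fractions give
\[
G=\sum_{j\le d}\kappa_j\,(H-z_j)^{-1}+V,\qquad V=\chi(H)G,
\]
where the $\kappa_j$ depend only on $d$ and $\sum\kappa_j=1$. On the real line $|\chi|\le1$, and outside the window $|\chi|\le d!\,N^{-d\delta/2}$. For large $d$, Step 1 and nonresonance give, w.h.p.,
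\[
\sum_{k,l}|V_{kl}|^s\le2N^{3\delta}N^{28\delta}(N\ln N)^s+1=o(N).
\]
The first claim now follows from Proposition \ref{prop_moment} with $p=s$.

By exchangeability, $V_{00}=o_P(1)$. By the resolvent identity and Proposition \ref{prop_moment}, the $00$ entries of the matrices $(H-z_j)^{-1}$ differ by $O_P(N^{-1+\delta/2})$. The second claim follows from Proposition \ref{prop_local}.
\end{proof}

\subsection{Light and quiet sites}

Fix $\mu<s<s_E<s'<1$ and $0<\alpha<1/s'$, and set
\[
t=N^{-\alpha},\qquad L=(Nt^{s'})^{1/4},\qquad W_l=\|Ge_l\|_{s'}^{s'} .
\]
Thus $L$ is a positive power of $N$. A superscript $(0)$ marks quantities computed from $A$ instead of $G$. Proposition \ref{prop_real} and exchangeability give
\begin{equation}
W_0=O_P(1),\qquad 1/G_{00}=O_P(1),\qquad G_{01}=O_P(N^{-1/s'}).
\label{typical}
\end{equation}

A site $l$ is \emph{light} if $W_l\le L^2$. It is \emph{quiet for $k$} if $\sum_{k'\ne k}|h_{k'}A_{k'l}|\le t/L$. If $l$ is light for $A$, Eq.~(\ref{moments}) gives
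\[
\PP\big(l\text{ is not quiet for }k,\ \max_{k'\neq k}|h_{k'}|\le K\ \big|\ A\big)\le C_K\Big(\frac Lt\Big)^{s'}\frac{L^2}N\le\frac{C_K}L .
\]
Markov's inequality then yields the following principle.

(Q) Put on the light sites of $A$ any nonnegative weights that depend only on $A$ and $k$. Then the sites that are quiet for $k$ carry a fraction $1-o_P(1)$ of the total weight.

This statement does not involve $h_k$, and $\PP(|h_k|\ge r)\le C_r/N$. So for fixed $r>0$ it holds simultaneously for all $k$ with $|h_k|\ge r$.

\subsection{Lower bound}

Let $\mathcal L_k$ be the set of light sites $l$ with $|G_{kl}|\ge t/\ln N$.

\begin{proposition}\label{prop_lower}
For $n=N-1$, w.h.p.\ $|\mathcal L_0|\ge t^{-s}/\ln N$.
\end{proposition}

\begin{proof}
Let $\omega_l=e^{-W_l/\ln N}$ and $\vartheta(x)=\min(1,(2x-1)_+)$. Define
\[
Z_k=\sum_l\omega_l\,(|G_{kl}|^s-t^s)_+,\qquad U_k=t^s\sum_l\omega_l\,\vartheta(|G_{kl}|/t),\qquad\bar U=\frac1n\sum_k\min(1,U_k).
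\]
The sites with $W_l>L$ contribute $o_P(1)$ to $Z_k$ and $o(1)$ to $U_k$. The term $l=k$ shows that $1/Z_k=O_P(1)$ for fixed $k$. Steps 1 and 2 hold for $n=N-2$ and $n=N-1$.

\emph{Step 1: removing a site.} By Eqs.~(\ref{schur}) and (\ref{typical}),
\begin{equation}
\max_{l\ne0}|W_l-W_l^{(0)}|\le W_0\big(1+W_0|G_{00}|^{-s'}\big)=O_P(1).
\label{Wstable}
\end{equation}
Hence $\omega_l/\omega_l^{(0)}=1+o_P(1)$, uniformly in $l$. Similarly,
\[
|G_{10}|+\sum_{l\ne0}|G_{1l}-A_{1l}|=O_P(|G_{10}|)=o_P(t).
\]
The functions of $|G_{kl}|$ that enter $Z_k$ and $U_k$ vanish at $0$ and are $2t^{s-1}$-Lipschitz. We conclude that
\begin{equation}
Z_1/Z_1^{(0)}=1+o_P(1),\qquad\E|\bar U-\bar U^{(0)}|\to0 .
\label{Zstable}
\end{equation}

\emph{Step 2: the recursion.} Fix $r>0$. For each of the $O_P(1)$ sites $k$ with $|h_k|\ge r$, let $I_k$ be the set of sites $l$ that are quiet for $k$ and satisfy $|A_{kl}|\ge t$. These sets are disjoint as soon as $rL>1$. On $I_k$ we have $|G_{0l}|\ge(1-\frac1{rL})|G_{00}h_kA_{kl}|$, and so
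\[
(|G_{0l}|^s-t^s)_+\ge(1-o(1))\,|G_{00}h_k|^s\,(|A_{kl}|^s-t^s)-t^s .
\]
Summing with the weights $\omega_l$ and using (Q), we obtain
\begin{equation}
Z_0\ge(1-o_P(1))\,|G_{00}|^s\sum_{|h_k|\ge r}|h_k|^sZ_k^{(0)}-2\sum_{|h_k|\ge r}U_k^{(0)}-o_P(1).
\label{recursion}
\end{equation}

\emph{Step 3: $1/\bar U=O_P(1)$ for $n=N-2$.} Suppose instead that $\PP(\bar U\le\varepsilon_N)\ge c>0$ along a subsequence, with $\varepsilon_N\to0$. Choose $\lambda_N\to\infty$ so slowly that $\lambda_N\varepsilon_N\to0$ and $\lambda_N\E|\bar U-\bar U^{(0)}|\to0$. Let $\QQ$ be the probability measure proportional to $e^{-\lambda_N\bar U}\PP$.

The density of $\QQ$ is bounded, so all the previous estimates hold under $\QQ$. Under $\QQ$ the sites are exchangeable and $\bar U\to0$ in probability. Moreover $\QQ$ is within $o(1)$ in total variation of the measure built from $\bar U^{(0)}$, under which row $0$ is independent of $A$ and has its original law. In particular, the second sum in Eq.~(\ref{recursion}) tends to $0$ in $\QQ$-probability.

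Let $\varpi_N$ be the empirical law of the pairs $(G_{kk},Z_k/Z_1)$. Along a further subsequence, it converges in law under $\QQ$ to a random measure $\varpi$ on $\mathbb R\times[0,\infty]$, whose first marginal is $\nu_E$. By Step 1, the analogous measure built from $A$ is asymptotically equal to $\varpi_N$.

Proposition \ref{prop_real} and Eq.~(\ref{moments}) show that the off-diagonal part of $h^TAh$ is $O_P(N^{-1/s'})$. They also show that its diagonal terms with $|h_k|<r$ sum to $O_P(r^{2-\mu/s'})$. Given $A$, the triples $(h_k,A_{kk},Z_k^{(0)}/Z_1^{(0)})$ and the variable $\Delta$ thus converge jointly to the Poisson process and the variable $X$ of Lemma \ref{lem_smoothing}.

Let $\phi\ge0$ be a bounded continuous function of the measure, and let $\Psi$ be as in that lemma. By exchangeability,
\[
\E_\QQ\big[\phi(\varpi_N)\,\varpi_N(\Psi)\big]=\E_\QQ\big[\phi(\varpi_N)\,\Psi(G_{00},Z_0/Z_1)\big]+o(1).
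\]
Insert Eq.~(\ref{recursion}), and let $N\to\infty$ and then $r\to0$. Since $\phi$ is arbitrary, $\varpi$ satisfies Eq.~(\ref{domination}) almost surely for each $\Psi$. By Lemma \ref{lem_smoothing}, its second marginal is almost surely $\delta_0$ or $\delta_\infty$.

On the other hand, exchangeability gives $\QQ(Z_2\le Z_1\le Z_3)\ge1/6$. By the portmanteau theorem, $\E[\varpi(Z\le1)\varpi(Z\ge1)]\ge1/6$. This is a contradiction.

\emph{Step 4: conclusion.} Let $n=N-1$ and $\varepsilon>0$, and apply Step 3 to $A$. For small $c>0$, with probability at least $1-\varepsilon$, there are $cN$ sites $k$ with $U_k^{(0)}\ge c$. For small $r$, one of them has $|h_k|\ge r$, except with probability $\varepsilon$.

For this $k$, at least $ct^{-s}/2$ sites $l$ satisfy $|A_{kl}|\ge t/2$ and $W_l^{(0)}\le L$. By (Q), w.h.p.\ half of them are quiet for $k$, and these have $|G_{0l}|\ge|G_{00}|rt/4$. By Eq.~(\ref{Wstable}) they are light for $G$. Since $\varepsilon$ is arbitrary, the proposition follows.
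\end{proof}

\section{Analysis of the eigenvectors and of their I.P.R.}
\label{sec_ipr}

We now prove Theorem \ref{thm_main}. Here $H$ has size $N$, and $A=(H^{(0)}-E)^{-1}$.

\subsection{From eigenvalues to fixed energies}

Call a pair $(E,\psi)$ bad if $E\in J$ and the property considered in the theorem fails. By exchangeability, the expected number of bad eigenpairs is $N\,\E\sum_{\rm bad}\psi(0)^2$.

Let $\tilde h$ be the row $h$ with $h_1$ replaced by $0$, and define
\[
u^x=\big(1,\,-xAe_1-A\tilde h\big)\in\mathbb R^N .
\]
If $(E,\psi)$ is an eigenpair of $H$ and $E$ is not an eigenvalue of $H^{(0)}$, then $\psi=\psi(0)u^{h_1}$. The next lemma is a form of spectral averaging \cite{sw}, performed over one large off-diagonal entry.

\begin{lemma}\label{lem_average}
There is a constant $C$ such that, for $0<r<1$,
\[
\E\sum_{\rm bad}\psi(0)^2\le Cr^{\mu/4}+o(1)+Cr^{-\mu}\int_J\PP\Big(\Big(E,\frac{u^x}{\|u^x\|_2}\Big)\text{ is bad for some }r\le|x|\le\frac1r\Big)dE .
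\]
\end{lemma}

\begin{proof}
Let $v$ be row $0$ of $H$ with its off-diagonal entries of modulus at least $r$ set to zero. By Eq.~(\ref{moments}), $\|v\|_2\le r^{1/4}$ and $\max|h_k|\le1/r$, except with probability $Cr^\mu+o(1)$. On the exceptional event we bound the sum by one.

The eigenvalue equation at site $0$ gives
\[
E\,\psi(0)^2\le|\psi(0)\langle v,\psi\rangle|+\sum_{|h_k|\ge r}|h_k|\,|\psi(0)\psi(k)| .
\]
By the Cauchy--Schwarz inequality, the first term sums over all eigenvectors to at most $\|v\|_2$.

By symmetry, the second term contributes $N-1$ times its part $k=1$. Fix all the entries except $h_1=x$. For $|x|\ge r$, the density of $x$ multiplied by $|x|$ is at most $Cr^{-\mu}/N$. Almost surely the spectrum is simple for all but finitely many $x$, and each eigenvalue satisfies $|dE/dx|=2|\psi(0)\psi(1)|$. Change variables from $x$ to $E$. The polynomial $x\mapsto\det(H-E)$ has degree at most two, and it is nonzero for all but finitely many $E$. So almost every $E$ is reached at most twice.
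\end{proof}

For a minor of any size, the energies within $1/(N\ln N)$ of the spectrum have Lebesgue measure at most $2/\ln N$. By Fubini's theorem, there are sets $J_N\subset J$ with $|J\setminus J_N|\to0$ such that every convergent sequence $E_N\in J_N$ is nonresonant. It is therefore enough to show that, for fixed $r$, the probability in Lemma \ref{lem_average} tends to zero along every nonresonant sequence $E_N\to E$. We keep the parameters $s,s',\alpha,t,L$ of Section \ref{sec_real}. The quantities $W_k$ and $\mathcal L_k$ now refer to $A$, and all bounds below are uniform in $r\le|x|\le1/r$.

\subsection{Upper bound and finite I.P.R.}

By Proposition \ref{prop_real} and Eq.~(\ref{moments}),
\begin{equation}
\|u^x\|_{s'}^{s'}\le1+r^{-s'}W_1+\sum_{k\neq1}|h_k|^{s'}W_k=O_P(1).
\label{upper}
\end{equation}
Thus $1\le\|u^x\|_2=O_P(1)$. The normalized vector $\psi$ satisfies $\|\psi\|_{s'}=O_P(1)$, and hence $\max_k k^{1/s'}|\psi_{(k)}|=O_P(1)$. For $s'$ close to $s_E$, this is the upper bound in Eq.~(\ref{zipf}).

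If $q>\max_Jq_c$, choose $s'<2q$. Then $\|\psi\|_\infty^{2q}\le Y_q\le\|\psi\|_{s'}^{2q}$ and $1\le\|\psi\|_\infty^{2-s'}\|\psi\|_{s'}^{s'}$. So $Y_q$ and $1/Y_q$ are both $O_P(1)$. This proves the last statement of Theorem \ref{thm_main}.

\subsection{Lower bound at intermediate ranks}

By Proposition \ref{prop_lower} and (Q), w.h.p.\ at least $t^{-s}/(2\ln N)$ sites of $\mathcal L_1$ are quiet for $1$. On these sites the term $xAe_1$ dominates. Therefore
\begin{equation}
\#\Big\{i:|u^x(i)|\ge\frac{rN^{-\alpha}}{2\ln N}\Big\}\ge\frac{N^{\alpha s}}{2\ln N}.
\label{middle}
\end{equation}

\subsection{Lower bound on the typical component}

Let $\kappa=1-\alpha s>0$. It can be made arbitrarily small by taking $s,s'$ close to $s_E$ and $\alpha$ close to $1/s'$. Assume that $\kappa<1/2$.

We eliminate $x$ by looking at two sites together. Choose a unit vector $(c_2,c_3)$ with $c_2A_{12}+c_3A_{13}=0$, and let $v=c_2Ae_2+c_3Ae_3$. For every $x$,
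\[
c_2u^x(2)+c_3u^x(3)=-\langle v,\tilde h\rangle .
\]

A light site $k$ has $|A_{ki}|>t/L$ for at most $L^2(L/t)^{s'}\le N/L$ sites $i$. By exchangeability, w.h.p.\ half of the sites $k\in\mathcal L_2$ have $|A_{k3}|\le t/L$, and the same holds with $2$ and $3$ exchanged. Since $\max(|c_2|,|c_3|)\ge2^{-1/2}$, the vector $v$ has at least $N^{1-\kappa}/(2\ln N)$ entries of modulus at least $t/(2\ln N)$. Among these sites, the number with $|h_k|\ge N^{-2\kappa/\mu}$ tends to infinity in probability.

We now use the Littlewood--Offord--Erd\H{o}s inequality \cite{erdos}: a sum with independent random signs that has $m$ terms of modulus at least $\lambda$ lies in $(-\lambda,\lambda)$ with probability $O(m^{-1/2})$. It shows that w.h.p.\ no $x$ makes both $|u^x(2)|$ and $|u^x(3)|$ smaller than $tN^{-3\kappa/\mu}$. Averaging over pairs of sites gives
\begin{equation}
\E\sup_x\Big(\frac1N\,\#\big\{i:|u^x(i)|<N^{-\alpha-3\kappa/\mu}\big\}\Big)^2\to0 .
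\label{bulk}
\end{equation}

To conclude, take $s$ and $s'$ close to $s_E$, and a fine finite grid of exponents $\alpha$ in $(0,1/s')$. Let $\kappa$ correspond to the largest one. Eq.~(\ref{middle}) gives the lower bound in Eq.~(\ref{zipf}) for $k\le N^{1-\kappa}/(2\ln N)$, and Eq.~(\ref{bulk}) gives it for the remaining $k\le(1-\epsilon)N$. Letting $N\to\infty$ and then $r\to0$ in Lemma \ref{lem_average} completes the proof of Theorem \ref{thm_main}.

\section{Large energies and the approach to the mobility edge}
\label{sec_limits}

This section proves Theorem \ref{thm_limits}.

\subsection{The perturbative limit}

In Eq.~(\ref{euler}), rotate the contour to $\xi\in i\mathbb R_+$. The real part of $\xi^{\mu/2}y$ stays nonnegative because $\mu<1$. The case $p=\mu/2$ gives $|y(E)|\le E^{-\mu/2}$. The case $p=\mu$ then gives
\[
E^\mu\ell(E)\to\frac{\Gamma(\mu)}\pi e^{i\pi\mu/2}.
\]
So $\Lambda(E,s)\to0$ for fixed $s$, which forces $s_E\to\mu$. When $E\to\infty$ and $s\to\mu$, Eq.~(\ref{quadratic}) gives
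\[
\Lambda(E,s)\sim2K_s\sin\frac{\pi\mu}2\,\re\ell(E)\sim\frac{\mu E^{-\mu}}{s-\mu}.
\]
Hence $s_E-\mu\sim\mu E^{-\mu}$.

\subsection{Strong multifractality}

By (F2), the coefficients $b_\pm$ have limits as $E\downarrow E_c$, and the convexity argument of Section \ref{sec_threshold} applies to the limiting matrix. Thus $\Lambda(E_c,\cdot)$ has a unique minimum at $s=1$, equal to one, with $\Lambda''=\partial_s^2\Lambda(E_c,1)>0$. It follows that $s_E\to1$. Since $\partial_s\Lambda(E,1)=0$ for every $E$,
\[
1=\Lambda(E,s_E)=\Lambda(E,1)+\tfrac12(\Lambda''+o(1))(1-s_E)^2 .
\]
This is the second asymptotic formula, with $C_\mu=(2\Lambda'')^{-1/2}$.

Finally, choose $\delta$ such that $|1/q_c(E)-2|\le\epsilon/2$ on $(E_c,E_c+\delta]$. Apply Theorem \ref{thm_main} with $\epsilon/2$ on $[E_c+\delta',E_c+\delta]$, and let $\delta'\to0$. By (F1), the fraction of eigenvalues in $[E_c,E_c+\delta']$ vanishes in this limit.

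\section{Conclusion}
\label{sec_conclusion}

For $0<\mu<1$ and finite energies beyond $E_c$, the ordered weights of a typical eigenvector follow a single power law, up to factors $N^{o(1)}$, from the largest weight to the typical one. The linear multifractal spectrum proposed in \cite{monthus} thus has the correct form. Its slope, however, is $q_c(E)>\mu/2$. First-order perturbation theory accounts only for the sites reached through a bounded number of links, whereas the equation $\Lambda(E,2q_c)=1$ sums paths of all lengths. The strong multifractality spectrum is the limit of these spectra at the mobility edge, as observed numerically on random graphs \cite{garcia1,garcia2}.

Our results concern typical eigenvectors, and disorder averages of $Y_q$ could be dominated by rare ones. The mobility edge is approached only after the limit $N\to\infty$. Windows that shrink to $E_c$ at a prescribed rate would require a quantitative form of Proposition \ref{prop_local}, which we have not proved.

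\end{document}
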